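\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\bar{\mathcal N}}

\title{Short proofs of dynamical privacy for masked average consensus\\
and for masked systems with an exponentially stable limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Altafini's framework of dynamical privacy, agents transmit masked
states in order to reach the limit of the unmasked system without
revealing their initial conditions. This paper gives short proofs of
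convergence and privacy. For average consensus on a strongly connected
balanced graph, convergence follows from one differential inequality,
which also gives an exponential rate. When no closed neighborhood
contains another and the form of the masks is secret, privacy follows by
altering one unheard signal and integrating backward. This proves
Altafini's consensus theorem with no added hypothesis, once two
definitions that cannot hold literally are adjusted. His theorem for
globally Lipschitz, globally exponentially stable systems is false as
printed, as three linear agents show. We prove it with stability assumed
for the limit system. That is the original hypothesis when the mask
vanishes or has equal gains, and it is necessary for linear systems.
Privacy here also uses a precise form of the essential neighborhood
condition. No converse Lyapunov theorem is needed.
\end{abstract}

\section{Introduction}

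Agents that compute something together must send each other messages, and
the messages may reveal the data from which they started. Possible
defenses include random noise \cite{Nozari}, encryption \cite{Ruan}, and
perturbations whose total effect cancels \cite{Mo,RK}. In the dynamical
privacy of Altafini \cite{A,Aconf}, each agent passes its state through a
secret time-varying map, called an output mask, before sending it.

The main result of \cite{A} asserts that the masked system converges to
the limit of the unmasked one, and that initial states stay private if no
agent's neighborhood covers another's. It has two forms: for globally
exponentially stable systems \cite[Thm.~1]{A} and for average consensus
\cite[Thm.~3]{A}. Convergence is argued through three auxiliary lemmas,
combined with a converse Lyapunov theorem in the first case and a
Lyapunov function weighted by the mask in the second. The textbook
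alternative, through input-to-state stability or perturbation theory
\cite[Lemma~4.6 and Ch.~9]{Khalil}, also relies on the converse theorem.
Privacy is argued in \cite{A} by examining particular estimation methods.

The purpose of this paper is to replace these arguments by direct ones.
\begin{itemize}
\item The consensus theorem is proved under its original hypotheses, with
an explicit rate (Theorem~\ref{thm:cons}).
\item The theorem on exponentially stable systems cannot be proved as
printed, because unequal mask gains can destabilize the network
(Example~\ref{ex:false}). Theorem~\ref{thm:ges} obtains its conclusion
for globally Lipschitz systems whose \emph{limit} system is globally
exponentially stable. Its privacy part uses
Assumption~\ref{as:ess}, our form of the essential neighborhood condition
of \cite{A}.
\end{itemize}
Two definitions of \cite{A}, uniform attractivity and the mask property
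P2, are never met literally by the systems in these theorems. We adjust
them in Sections~\ref{sec:pre} and~\ref{sec:masks}. We also give the
informal phrase ``cannot estimate'' a meaning that covers every
estimator.

There are two ideas. For convergence, the mask is treated as a decaying
error in the vector field. We measure that error along a solution of the
limit system, whose size is already known, over a time window in which
that solution halves. The mask is never inverted or differentiated, and
boundedness needs no separate proof. For consensus the norm of the
unmasked error decreases at every instant, so the windows are not needed
either. For privacy, we choose the alternative \emph{outputs} first. The
alternative states are then an integral, and the alternative masks a
difference.

The ingredients have precedents. Absorbing an integrable perturbation by
Gronwall's inequality is classical \cite{Bellman}, and decrease over time
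windows is used in \cite{AP,MM}. Lemma~\ref{lem} below is therefore a
standard kind of fact, which we prove in full. The neighborhood condition
comes from \cite{Mo,RK}. Privacy is proved through indistinguishable
executions in \cite{Ruan,RK,XL}. The closest work is that of Rezazadeh
and Kia \cite[Lemma~4.1]{RK}, who treat additive perturbations of
consensus by partitioning the graph and using the inverse and exponential
of a block of the Laplacian. Xiong and Li \cite{XL} use executions that
coincide after a finite time, as we do. Starting from the outputs removes
the matrix computations and allows nonlinear vector fields.

Sections~\ref{sec:pre} and~\ref{sec:prob} fix the setting.
Sections~\ref{sec:ges} and~\ref{sec:cons} state the two theorems.
Sections~\ref{sec:fj} and~\ref{sec:pin} derive convergence for the two
other models of \cite{A}. Proofs are in the Appendix and use no result of
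\cite{A}.

\section{Preliminaries}\label{sec:pre}

Norms are Euclidean unless marked otherwise, $e_k$ is the $k$-th
coordinate vector, and $\one$ is the vector of ones. Every vector field
below is continuous and globally Lipschitz in the state, uniformly in
$t\ge0$. Its solutions therefore exist and are unique on $[0,\infty)$.

We use Gronwall's inequality in the following form. If $\varphi$ is a
$C^1$ vector function with $\varphi(t_o)=0$ and
$\|\dot\varphi\|\le\ell\|\varphi\|+\epsilon$ on $[t_o,t_o+T]$, then
$\|\varphi\|\le\epsilon Te^{\ell T}$ on that interval.

A system is \emph{globally exponentially stable} (GES) if there are
$M\ge1$ and $\lambda>0$ such that all its solutions satisfy
\begin{equation}\label{eq:GES}
\|w(t)\|\le Me^{-\lambda(t-t_o)}\|w(t_o)\|,\qquad t\ge t_o\ge0 .
\end{equation}
A point $x^*$, which need not be an equilibrium, is \emph{uniformly
globally attractive} if for all $\epsilon,r>0$ there is $T$ such that
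$\|x(t_o)-x^*\|\le r$ implies $\|x(t)-x^*\|<\epsilon$ whenever
$t_o\ge0$ and $t\ge t_o+T$. The same definition applies within an
invariant affine subspace. This is the usual notion \cite{Khalil}. The
wording in \cite{A} omits the dependence of $T$ on $r$. That dependence
is unavoidable, since the flow over a finite time maps the space onto
itself.

\section{Problem formulation}\label{sec:prob}

There are $n\ge2$ agents. Let $\Nb_i$ consist of agent $i$ and its
in-neighbors. The unmasked system is
\begin{equation}\label{eq:plain}
\dot x=f(x),\qquad x(0)=x_o\in\R^n,
\end{equation}
where $f$ is globally Lipschitz and $f_i$ depends only on the coordinates
in $\Nb_i$. The masked system is
\begin{equation}\label{eq:masked}
\dot x=f(y),\qquad y=h(t,x).
\end{equation}

\subsection{Output masks}\label{sec:masks}

The theorems of \cite{A} use the affine and the vanishing affine masks,
\begin{align}
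h(t,x)&=C(x+e^{-\Delta t}\gamma),\label{eq:aff}\\
h(t,x)&=(I+\Phi e^{-\Sigma t})(x+e^{-\Delta t}\gamma).\label{eq:van}
\end{align}
Here $C-I$, $\Phi$, $\Sigma$, $\Delta$ are diagonal with positive
diagonal entries, and all $\gamma_i\ne0$. Both masks belong to the
following class, the second with $C=I$.

\begin{definition}
A mask $h(t,x)=D(t)x+g(t)$ is \emph{admissible}, with \emph{limit gain}
$C$, if $D$ and $g$ are $C^1$, $D(t)$ is diagonal with all
$D_{ii}(t)>1$, and $\|D(t)-C\|+\|g(t)\|\le ae^{-\delta t}$ for some
$a,\delta>0$.
\end{definition}

The convergence proofs use only the consequence
\begin{equation}\label{eq:err}
\|h(t,x)-Cx\|\le ae^{-\delta t}(1+\|x\|).
\end{equation}

Following \cite{A}, a $C^1$ map $h$ is a \emph{privacy mask} if
\begin{itemize}
\item[P1:] $h_i$ depends only on $t$ and $x_i$;
\item[P2:] $h_i(0,x_i)\ne x_i$, except for at most one value of $x_i$;
\item[P3:] there is no point such that $h(0,\cdot)$ maps every small ball
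around it into itself;
\item[P4:] $h_i$ is strictly increasing in $x_i$.
\end{itemize}
The exception in P2 is absent from \cite{A}. It is forced by
\eqref{eq:aff} and \eqref{eq:van}, since an affine map of $\R$ with slope
above $1$ has exactly one fixed point. An agent can keep its own initial
state as far from that point as it likes by choosing $|\gamma_i|$ large.

\subsection{Dynamically private systems}

A \emph{run} is an admissible mask together with a solution $(x,y)$ of
\eqref{eq:masked} on $[0,\infty)$. The field $f$ is public. The
\emph{view} of agent $j$ consists of the functions $y_k$ for $k\in\Nb_j$,
its own $x_j$ and $h_j$, and all the gains $D(\cdot)$. As in \cite{A},
the form of the other agents' masks is secret: agent $j$ knows nothing
about their offsets $g_k$ beyond admissibility.

\begin{definition}\label{def:ind}
The initial state of a run is \emph{indiscernible} if, for all $i\ne j$,
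the values of $\tilde x_i(0)$ over the runs
$(\tilde h,\tilde x,\tilde y)$ that give agent $j$ the same view form an
unbounded set.
\end{definition}

Thus no estimate of $x_{o,i}$ made from the view has a finite guaranteed
error.

\begin{definition}[after {\cite[Def.~6]{A}}]
The system \eqref{eq:masked} is a \emph{dynamically private} version of
\eqref{eq:plain} if $h$ is a privacy mask and, for every $x_o$, the
solution exists, is unique and bounded, satisfies $\lim y(t)=\lim x(t)$,
and has an indiscernible initial state.
\end{definition}

\begin{assumption}[No covering neighborhoods]\label{as:cov}
$\Nb_i\not\subseteq\Nb_j$ whenever $i\ne j$.
\end{assumption}

\begin{assumption}[Essential neighborhoods at $x^*$]\label{as:ess}
For each $i$ and $k\in\Nb_i$, the function
$\alpha\mapsto f_i(x^*+\alpha e_k)$ is not constant on $\R$.
\end{assumption}

Assumption~\ref{as:cov} is that of \cite{A}. Assumption~\ref{as:ess} is
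our reading of the standing condition \cite[eq.~(4)]{A}, which is used
there to say that $f_i$ cannot be evaluated if a signal from $\Nb_i$ is
missing. We require this dependence at the limit point, and also for
$k=i$. It holds automatically for consensus.

\begin{proposition}\label{prop}
Let $h$ be admissible with limit gain $C$, and let
Assumption~\ref{as:cov} hold. Suppose that each solution of
\eqref{eq:masked} converges to a point $x^*=x^*(x_o)$ such that
$Cx^*=x^*$ and Assumption~\ref{as:ess} holds at $x^*$. Then
\eqref{eq:masked} is a dynamically private version of \eqref{eq:plain}.
\end{proposition}

\begin{remark}
Read literally, \cite[Def.~5]{A} gives the eavesdropper only the vector
field and the outputs it hears. Then neither assumption is needed:
replacing $x_i$ by $x_i+c$ and $h_i(t,\cdot)$ by $h_i(t,\cdot-c)$ changes
no output. Our eavesdropper also knows the limiting behavior of the
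masks, as does the one in the proof of \cite[Prop.~2]{A}.
\end{remark}

\section{Dynamical privacy with an exponentially stable limit system}
\label{sec:ges}

By \eqref{eq:err}, $f(h(t,x))\to f(Cx)$ uniformly on bounded sets. The
limit system of \eqref{eq:masked} is therefore
\begin{equation}\label{eq:limit}
\dot x=f(Cx).
\end{equation}

\begin{theorem}\label{thm:ges}
Let $f$ be globally Lipschitz and let $h$ be admissible with limit gain
$C$. If \eqref{eq:limit} is GES, there are $K,\mu>0$ such that all
solutions of \eqref{eq:masked} satisfy
\[
\|x(t)\|\le Ke^{-\mu(t-t_o)}\bigl(1+\|x(t_o)\|\bigr),\qquad t\ge t_o\ge0.
\]
In particular, the origin is uniformly globally attractive. If moreover
Assumption~\ref{as:cov} holds and Assumption~\ref{as:ess} holds at $0$,
then \eqref{eq:masked} is a dynamically private version of
\eqref{eq:plain}.

Conversely, if $f$ is linear and all solutions of \eqref{eq:masked} tend
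to $0$, then \eqref{eq:limit} is GES.
\end{theorem}

When $C=cI$, the solutions of \eqref{eq:limit} are $w(ct)/c$, with $w$ a
solution of \eqref{eq:plain}. So for every mask \eqref{eq:van}, and for
\eqref{eq:aff} with equal gains, the hypothesis just says that
\eqref{eq:plain} is GES. In \cite[Thm.~1]{A} this is claimed to suffice
for unequal gains too, but it does not.

\begin{example}\label{ex:false}
Take $f(x)=Ax$ and the mask \eqref{eq:aff}, with any $\Delta,\gamma$ and
\[
A=-\begin{bmatrix}1&0&3\\3&1&0\\0&3&3\end{bmatrix},\qquad
C=\operatorname{diag}(6,6,2).
\]
The sets $\Nb_i$ are $\{1,3\}$, $\{1,2\}$, $\{2,3\}$, and both
assumptions hold. The characteristic polynomial of $A$ is
$\zeta^3+5\zeta^2+7\zeta+30$, which is Hurwitz because $5\cdot7>30$. That
of $AC$ is $(\zeta+6)^3+9\cdot6^3$, which has two roots with real part
$3(9^{1/3}-2)>0$. The difference of two masked solutions solves
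$\dot w=ACw$, with arbitrary initial value. Hence some masked solutions
are unbounded, and both conclusions of \cite[Thm.~1]{A} fail. The example
rests on the known gap between Hurwitz stability and $D$-stability
\cite{Giorgi}, and is suggested by the secant criterion for cyclic
systems \cite{AS}.
\end{example}

\begin{remark}
The proof in \cite{A} passes from
$\frac{\partial V}{\partial y}f(y)\le-b\|y\|^2$ to
$\frac{\partial V}{\partial y}Cf(y)\le-b'\|y\|^2$, with $b,b'>0$ and $V$
between two positive multiples of $\|y\|^2$. This step fails in general.
When the second inequality does hold, $\dot y=Cf(y)$ is GES, and so is
\eqref{eq:limit} by the substitution $y=Cx$. The stability hypothesis of
Theorem~\ref{thm:ges} thus covers every case in which that step is valid.
\end{remark}

\begin{example}
The network of \cite[Example~1]{A} has $f(x)=-x+B\tanh(x)$, where $B$ is
entrywise nonnegative with spectral radius below $1$. Put
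$v^T=\one^T(I-B)^{-1}\ge\one^T$, and let $|x|$ be the vector of absolute
values. Along \eqref{eq:limit}, the right derivative of $v^T|x|$ is at
most $-v^T(I-B)C|x|\le-\|x\|_1$. So \eqref{eq:limit} is GES for every
admissible choice of gains.
\end{example}

\subsection{Application to the Friedkin--Johnsen model}\label{sec:fj}

The model is $\dot x=-(L+\Theta)x+\Theta x_o$, with $L$ a Laplacian and
$\Theta\ge0$ diagonal. In the setting of \cite{A}, where $L$ is
irreducible and $\Theta\ne0$, the matrix $-(L+\Theta)$ is Hurwitz. The
estimate behind Theorem~\ref{thm:ges} gives the convergence part of
\cite[Thm.~2]{A}.

\begin{corollary}\label{cor:fj}
Let $-(L+\Theta)$ be Hurwitz, let $x^*=(L+\Theta)^{-1}\Theta x_o$, and
let $h$ be admissible with $C=I$. The solution of
\[
\dot x=-(L+\Theta)h(t,x)+\Theta h(t,x_o),\qquad x(t_o)=x_o,
\]
satisfies $\|x(t)-x^*\|\le Ke^{-\mu(t-t_o)}(1+\|x_o\|)$ for $t\ge t_o$,
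with $K,\mu>0$ independent of $x_o$ and $t_o$.
\end{corollary}

We make no privacy claim for this model, since privacy can fail. If
$\Theta_{11}$ is the only nonzero entry of $\Theta$, then
$x^*=x_{o,1}\one$ and every agent learns $x_{o,1}$.

\section{Dynamical privacy in average consensus}\label{sec:cons}

Now $f(x)=-Lx$, where $L_{ik}<0$ if $k$ is an in-neighbor of $i$, the
other off-diagonal entries vanish, and $L\one=L^T\one=0$. As in
\cite{OSM}, expanding the squares gives
\[
z^TLz=\tfrac12\sum_{i\ne k}|L_{ik}|(z_i-z_k)^2 .
\]
For irreducible $L$ this form vanishes only on multiples of $\one$. Its
minimum $\lambda$ over unit vectors orthogonal to $\one$ is then
positive. The next theorem contains \cite[Thm.~3]{A}.

\begin{theorem}\label{thm:cons}
Let $L$ be an irreducible weight-balanced Laplacian. Let $h$ be the mask
\eqref{eq:van}, or any admissible mask with $C=I$, and put
$\mu=\min(\lambda,\delta/2)$. Every solution of
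\begin{equation}\label{eq:cons}
\dot x=-Ly,\qquad y=h(t,x)
\end{equation}
has constant average $\eta=\one^Tx/n$ and satisfies
\begin{equation}\label{eq:rate}
\|x(t)-\eta\one\|\le e^{2a\|L\|/\mu}\,e^{-\mu(t-t_o)}
\bigl(1+\|x(t_o)\|\bigr),\qquad t\ge t_o\ge0 .
\end{equation}
In particular, $\eta\one$ is uniformly globally attractive in
$\eta\one+\one^\perp$. Under Assumption~\ref{as:cov}, \eqref{eq:cons} is
a dynamically private version of $\dot x=-Lx$.
\end{theorem}

\begin{remark}
For consensus, the construction \eqref{eq:alt} of the Appendix, applied
with any compactly supported $C^1$ function $u$, gives
$\tilde x(0)=x_o+(\int_0^\infty u)\,Le_k$ with $L_{ik}\ne0$. Hence
\emph{every} real value of $x_{o,i}$ is compatible with the view of agent
$j$ and with the same average.
\end{remark}

\section{Higher order systems: convergence of pinned synchronization}
\label{sec:pin}

In this section $x_i\in\R^\nu$, the drift $f:\R^\nu\to\R^\nu$ is globally
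Lipschitz, and $s$ is a bounded solution of $\dot s=f(s)$. Let $L$ be a
Laplacian, $R$ a symmetric positive definite matrix, and
$P=\operatorname{diag}(p_i)\ge0$. The masked network is
\begin{equation}\label{eq:pin}
\dot x_i=f(y_i)-\sum_kL_{ik}Ry_k-p_iR(y_i-s),\qquad y=h(t,x).
\end{equation}
We assume the synchronization conditions of \cite{Yu}: for some $q$ and
some positive definite diagonal matrix $\Xi$,
\begin{gather}
(v-w)^T\bigl(f(v)-f(w)\bigr)\le q\,(v-w)^TR(v-w)
\quad\text{for all }v,w\in\R^\nu,\label{eq:quad}\\
Q:=\bigl(q\Xi-\tfrac12(\Xi L+L^T\Xi)-\Xi P\bigr)\otimes R
\quad\text{is negative definite.}\label{eq:lmi}
\end{gather}

\begin{corollary}\label{cor:pin}
Under \eqref{eq:quad} and \eqref{eq:lmi}, if $h$ is admissible with
$C=I$, then every solution of \eqref{eq:pin} satisfies
$x_i(t)-s(t)\to0$ exponentially, for all $i$.
\end{corollary}

\begin{remark}
This is the convergence part of \cite[Thm.~4]{A}, with \eqref{eq:quad} as
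a hypothesis. In \cite{A}, \eqref{eq:quad} is deduced from
$\|f(v)-f(w)\|\le q\|R^{1/2}(v-w)\|$. The deduction is valid when $R-I$
is positive semidefinite, but in general that bound does not suffice. Take
$\nu=q=1$, $R=1/9$, $f(v)=v/3$, $P=2I$, $\Xi=I$ and $s=0$ on a directed
$3$-cycle with unit weights. Both the bound and \eqref{eq:lmi} hold. With
identical masks \eqref{eq:van}, $\gamma_i>0$, and equal positive initial
states, one gets $\dot x_i=y_i/9\ge x_i/9$, so the states diverge.
\end{remark}

\section{Conclusions}

Convergence of the masked systems considered here depends only on the
error bound \eqref{eq:err} and on exponential stability of the limit
system. Privacy comes from one signal that enters the dynamics of agent
$i$ and is not heard by agent $j$. Each fact has a proof of a few lines.
As in \cite{A}, the privacy statements need the form of the masks to be
secret. They say nothing about an eavesdropper who knows that all masks
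have exactly the form \eqref{eq:aff} or \eqref{eq:van}.

\appendix
\section{Appendix}

Theorem~\ref{thm:cons} needs only Sections~\ref{app:prop}
and~\ref{app:cons}. Theorem~\ref{thm:ges} needs only
Sections~\ref{app:lem}--\ref{app:ges}.

\subsection{Auxiliary lemma}\label{app:lem}

\begin{lemma}\label{lem}
Let $F(t,z)$ and $G(t,z)$ be continuous, and $\ell$-Lipschitz in $z$.
Suppose that $\dot w=F(t,w)$ satisfies \eqref{eq:GES} and that, for some
$c,\delta>0$ and $b\ge0$,
\[
\|G(t,z)-F(t,z)\|\le ce^{-\delta t}(\|z\|+b)\qquad\text{for all }t\ge0,\ z.
\]
Then the solutions of $\dot z=G(t,z)$ satisfy
$\|z(t)\|\le Ke^{-\mu(t-t_o)}(\|z(t_o)\|+b)$ for $t\ge t_o\ge0$, where
$K,\mu>0$ depend only on $\ell,M,\lambda,c,\delta$.
\end{lemma}

\begin{proof}
Choose $T$ with $Me^{-\lambda T}\le\frac12$ and
$e^{-\delta T}\le\frac14$. For $m=0,1,\dots$ put $t_m=t_o+mT$ and
$v_m=2^m\|z(t_m)\|+b$. Let $w$ solve $\dot w=F(t,w)$ with
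$w(t_m)=z(t_m)$. For $t\ge t_m$ we have $\|w\|+b\le Mv_m$, so
\[
\|\dot z-\dot w\|\le\|G(t,z)-G(t,w)\|+\|G(t,w)-F(t,w)\|
\le\ell\|z-w\|+cM4^{-m}v_m .
\]
With $\kappa=cMTe^{\ell T}$, Gronwall's inequality and \eqref{eq:GES}
give
\begin{equation}\label{eq:win}
\|z(t)\|\le Me^{-\lambda(t-t_m)}\|z(t_m)\|+\kappa4^{-m}v_m,
\qquad t_m\le t\le t_{m+1}.
\end{equation}
Take $t=t_{m+1}$, multiply by $2^{m+1}$ and add $b$. This gives
$v_{m+1}\le(1+2^{1-m}\kappa)v_m$, hence $v_m\le e^{4\kappa}v_0$ for all
$m$. Now \eqref{eq:win} gives
$\|z(t)\|\le(M+\kappa)e^{4\kappa}2^{-m}v_0$ on $[t_m,t_{m+1}]$. On that
interval $2^{-m}\le2e^{-\mu(t-t_o)}$ with $\mu=(\ln2)/T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

Each $h_i$ is affine in $x_i$ with slope above $1$, which gives P1, P2
and P4. It also gives P3, because $h(0,\cdot)$ increases the diameter of
every ball. Solutions converge, so they are bounded, and $y\to Cx^*=x^*$
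by \eqref{eq:err}.

For indiscernibility, fix $i\ne j$. The two assumptions provide
$k\in\Nb_i\setminus\Nb_j$ and $\alpha\in\R$ with
$\beta:=f_i(x^*+\alpha e_k)-f_i(x^*)\ne0$. Given $T>0$, take a $C^1$
function $u$ with $|u|\le|\alpha|$ that equals $\alpha$ on $[0,T]$ and
vanishes on $[T+1,\infty)$. Define, in this order,
\begin{equation}\label{eq:alt}
\tilde y=y+ue_k,\qquad
\tilde x(t)=x(t)-\int_t^\infty\bigl(f(\tilde y)-f(y)\bigr)\,d\tau,\qquad
\tilde g=\tilde y-D\tilde x .
\end{equation}
Then $\dot{\tilde x}=f(\tilde y)$ and $\tilde y=D\tilde x+\tilde g$. The
offset $\tilde g$ is $C^1$ and equals $g$ for $t\ge T+1$. So
\eqref{eq:alt} is a run with the same gains.

Since $k\notin\Nb_j$, the outputs heard by $j$ are unchanged and
$f_j(\tilde y)=f_j(y)$. Hence $\tilde x_j=x_j$ and $\tilde g_j=g_j$, and
agent $j$ has the same view. Finally, because $y\to x^*$,
\[
x_i(0)-\tilde x_i(0)=\int_0^T\bigl(f_i(y+\alpha e_k)-f_i(y)\bigr)\,d\tau+O(1)
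=\beta T+o(T),
\]
which is unbounded as $T\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:ges}}\label{app:ges}

Since $f$ is globally Lipschitz, \eqref{eq:err} shows that
Lemma~\ref{lem} applies with $F=f(Cx)$, $G=f(h(t,x))$ and $b=1$. This
gives the estimate. Proposition~\ref{prop} with $x^*=0$ gives privacy.

For the converse, let $f(x)=Ax$. Every solution of $\dot w=ACw$ is a
difference of two solutions of \eqref{eq:masked}, so it tends to $0$.
Hence $AC$ is Hurwitz. \qed

\subsection{Proof of Corollary~\ref{cor:fj}}

Put $z=x-x^*$ and $F=-(L+\Theta)z$. The masked field differs from $F$ by
\[
-(L+\Theta)\bigl(h(t,x)-x\bigr)+\Theta\bigl(h(t,x_o)-x_o\bigr).
\]
By \eqref{eq:err}, Lemma~\ref{lem} applies with
$c=a(\|L+\Theta\|+\|\Theta\|)$ and $b=1+\|x_o\|+\|x^*\|$. The stated
bound follows because $x^*$ is linear in $x_o$. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

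Since $\one^TL=0$, the average $\eta$ is constant and $z=x-\eta\one$ is
orthogonal to $\one$. Put $b=1+\|\eta\one\|$. From $L\one=0$ and
\eqref{eq:err},
\[
\dot z=-Lz-L(y-x),\qquad \|y-x\|\le ae^{-2\mu t}(\|z\|+b).
\]
Let $r=e^{\mu(t-t_o)}\|z\|$ and $W=r^2+b^2$, which is $C^1$ and positive.
Using $z^TLz\ge\mu\|z\|^2$ and $\|z\|\le r$, we get for $t\ge t_o$
\[
\dot W=2e^{2\mu(t-t_o)}\bigl(\mu\|z\|^2+z^T\dot z\bigr)
\le2a\|L\|e^{-\mu t}\,r(r+b)\le4a\|L\|e^{-\mu t}\,W .
\]
Integrating $\dot W/W$ gives $r(t)^2\le W(t)\le e^{4a\|L\|/\mu}W(t_o)$.
Since $\|x\|^2=\|z\|^2+\|\eta\one\|^2$, we have
$W(t_o)\le(1+\|x(t_o)\|)^2$, and \eqref{eq:rate} follows.

For $k\in\Nb_i$ we have $L_{ik}\ne0$, by definition if $k\ne i$ and by
irreducibility if $k=i$. So Assumption~\ref{as:ess} holds at every point,
and Proposition~\ref{prop} with $C=I$ gives privacy. \qed

\subsection{Proof of Corollary~\ref{cor:pin}}

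Write \eqref{eq:pin} in the variable $z=x-\one\otimes s$ as
$\dot z=G(t,z)$, and let $F$ be the same field with $y$ replaced by $x$.
Along $\dot w=F(t,w)$, condition \eqref{eq:quad} gives
$\frac{d}{dt}\,w^T(\Xi\otimes I)w\le2w^TQw$. By \eqref{eq:lmi}, this
system is GES. The right-hand side of \eqref{eq:pin} is globally
Lipschitz in $y$. So, by \eqref{eq:err}, Lemma~\ref{lem} applies with
$b=1+\sup_t\|\one\otimes s(t)\|$. \qed

\end{document}
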